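\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{ex}{Example}

\title{A Pigeonhole Proof for Rate $N-1$ in\\ Multi-access Coded Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider multi-access coded caching with $N$ files and $K$ users, each of whom reads $L$ neighboring caches on a ring of $K$ caches. Chen, Liu and Kang showed that memory $\frac{K-1}{KL}$ suffices for rate $N-1$ when $2\le N\le K$ and $L$ divides $K-1$. We give a shorter proof, based on the fact that any $N-1$ users leave some file unrequested. The argument needs no divisibility: it achieves rate $N-1$ with memory $\frac1K\lceil\frac{K-N+1}{L}\rceil$ for all $N,L\le K$. In the range of the earlier theorem this memory is never larger, and it is strictly smaller when $N\ge L+2$.
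\end{abstract}

\section{Introduction}
Caches filled before the users' requests are known can shorten the broadcast that later serves those requests. Maddah-Ali and Niesen \cite{MN} showed that much is gained by designing the caches and the broadcast together. In the multi-access version of the problem, due to Hachem, Karamchandani and Diggavi \cite{HKD}, a server holds $N$ files, $K$ caches of size $M$ form a ring, and each of $K$ users reads $L$ neighboring caches.

References \cite{SPE,Cheng,RK} construct schemes for this model with uncoded placement, and \cite{Wan} determines the optimal rate under the cyclically $L$-separated uncoded placement for $N\ge K$. Coded placement is useful when the caches are small. For $L=1$ and $N=K$, reference \cite{CFL} achieves rate $N-1$ with memory $1/K$ by caching the XOR of one subfile of each file, extending a two-user example in \cite{MN}. Namboodiri and Rajan \cite{NRcoded} gave a multi-access scheme for $M\le (N-K+L)/K$ that is optimal for $N\le K$. The work closest to ours is that of Chen, Liu and Kang \cite[Theorem 1]{CLK}, who achieve rate $N-1$ with memory $\frac{K-1}{KL}$ when $2\le N\le K$ and $L$ divides $K-1$.

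In this paper, we give a simpler proof of their theorem. The proof in \cite{CLK} is built around the fact that each cached XOR is missed by exactly one user. We observe that it may be missed by any $N-1$ users, because the server can then withhold a file that none of them wants. This lets us check decoding on whole files, by counting users. It also removes the divisibility condition, and it lowers the memory when $N\ge L+2$.

The other ingredients are known. The XOR of all files is used in \cite{MN,CFL,CLK}, copies placed $L$ caches apart are used in \cite{RK,CLK}, and repeating a scheme over $K$ cyclic shifts is a standard device, used for example in \cite{Cheng}.

\emph{Notations}: We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for bitwise XOR. Indices of users, caches and subfiles are read modulo $K$.

\section{System Model}
Let $N$, $K$ and $L\le K$ be positive integers. The $(N,K,L)$ system has independent, uniformly distributed files $W_1,\dots,W_N$ of $B$ bits each, caches $Z_1,\dots,Z_K$, and users $U_1,\dots,U_K$. User $U_k$ reads $Z_k,\dots,Z_{k+L-1}$.

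In the placement phase, each cache receives at most $MB$ bits computed from the files. In the delivery phase, a demand vector $\mathbf d\in[N]^K$ is announced and the server broadcasts at most $RB$ bits. Each user $U_k$ must recover $W_{d(k)}$ from the broadcast and its $L$ caches.

As in \cite{CLK}, the pair $(M,R)$ is \emph{achievable} if the error probability, maximized over users and demands, can be made arbitrarily small. The infimum of the achievable rates at memory $M$ is $R^*(M)$. Our scheme makes no errors and works for every $B$ divisible by $K$.

\section{Main Results and Discussions}
\begin{Theo}\label{main}
For an $(N,K,L)$ system with $N\le K$, let
\[
q=\left\lceil\frac{K-N+1}{L}\right\rceil .
\]
Then $(q/K,\,N-1)$ is achievable. In particular, if $2\le N\le K$ and $L$ divides $K-1$, then $\left(\frac{K-1}{KL},\,N-1\right)$ is achievable.
\end{Theo}

Section \ref{sec:proof} contains the whole proof, which uses no outside result. The second assertion is the theorem of \cite{CLK}. Under its hypotheses,
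\[
\frac qK=\frac{K-1}{KL}-\frac1K\left\lfloor\frac{N-2}{L}\right\rfloor ,
\]
so our scheme uses less memory exactly when $N\ge L+2$. For $2\le N\le L+1$ it is the code of \cite{CLK} with the subfiles relabeled, and only the argument differs.

The proof in \cite{CLK} computes the set of coded subfiles that each user can read, and from it finds the unique user who misses a given coded subfile. It then divides the remaining users according to whether they share that user's demand, and decodes in two stages through a residual XOR. Our proof omits these steps. It uses instead that $L$ consecutive integers contain a multiple of $L$, and that $N-1$ users cannot request $N$ different files. Files are split only at the end, to equalize the cache sizes.

\begin{Rem}
The condition $N\ge2$ is implicit in \cite{CLK}, whose delivery selects a set of $N-2$ files. It is necessary for the second assertion. With $N=1$, $M=\frac{K-1}{KL}$ and $R=0$, a user sees at most $B-B/K$ bits, so it recovers the file with probability at most $2^{-B/K}$.
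\end{Rem}

The case $q=1$ gives an optimal point, which is already covered by \cite{NRcoded}. For $L=K-1$ it is the optimality statement of \cite{CLK}.

\begin{Lem}
If $K-L+1\le N\le K$, then $R^*(1/K)=N-1$.
\end{Lem}

\emph{Proof}: Here $q=1$, so Theorem \ref{main} gives achievability. The converse is the usual cut-set bound \cite{MN,NRlower}. Fix a demand vector that contains every file. If each user errs with probability at most $\varepsilon$, then the caches and the broadcast together yield all $N$ files with probability at least $1-K\varepsilon$. Hence $(1-K\varepsilon)2^{NB}\le 2^{(KM+R)B}$. Letting $\varepsilon\to0$ gives $R\ge N-KM=N-1$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{main}}\label{sec:proof}
We first allow caches of unequal size, and then balance them.

\begin{itemize}
\item \textbf{Placement Phase}: Store $F=W_1\oplus\dots\oplus W_N$ in $Z_L,Z_{2L},\dots,Z_{qL}$. If $1\le k\le qL$, the multiple of $L$ among $k,\dots,k+L-1$ is one of $L,2L,\dots,qL$, so $U_k$ reads $F$. Since $qL\ge K-N+1$, at most $N-1$ users miss $F$.

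\item \textbf{Delivery Phase}: Choose a file that none of these users requests, and broadcast the other $N-1$ files. The users who miss $F$ receive their files directly. Every other user obtains the withheld file by XORing $F$ with the broadcast files, and so knows all $N$ files.

\item \textbf{Balancing}: Split each file into $K$ equal subfiles. For each $j\in[K]$, run the scheme above on the $j$-th subfiles, with all user and cache indices increased by $j$. This shift preserves the access pattern, so every user recovers all $K$ subfiles of its file, at total rate $N-1$. Cache $Z_k$ stores one XOR of size $1/K$ for each $i\in[q]$, from the run $j\equiv k-iL \pmod K$. The memory is therefore $q/K$.
\end{itemize}

Finally, if $N\ge2$ and $L$ divides $K-1$, then $q\le\lceil\frac{K-1}{L}\rceil=\frac{K-1}{L}$, which gives the second assertion. \hfill$\blacksquare$

\section{Examples}
We illustrate one case in which the memory equals that of \cite{CLK} and one in which it is smaller. Write $W_{n,j}$ for the $j$-th subfile of $W_n$, and $F_j=\bigoplus_{n}W_{n,j}$.

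\begin{ex}
Let $(N,K,L)=(2,5,2)$, so $q=2$. Before balancing, $Z_2$ and $Z_4$ hold $W_1\oplus W_2$, and only $U_5$ misses it. The server sends $W_{d(5)}$, from which the other four users learn both files. After balancing, $Z_k$ holds $F_{k-2}$ and $F_{k-4}$, and the broadcast is
\[
(W_{d(1),1},\,W_{d(2),2},\,\dots,\,W_{d(5),5}).
\]
This achieves $(2/5,1)$.
\end{ex}

\begin{ex}
Let $(N,K,L)=(4,7,2)$. Again $q=2$, and $Z_k$ holds $F_{k-2}$ and $F_{k-4}$. The users who miss $F_j$ are $U_{j-2}$, $U_{j-1}$ and $U_j$. For $\mathbf d=(1,2,3,4,1,2,3)$, the server sends all subfiles except
\[
W_{4,1},\ W_{4,2},\ W_{4,3},\ W_{1,4},\ W_{2,5},\ W_{3,6},\ W_{4,7}.
\]
User $U_4$, for instance, lacks subfiles $1,2,3,7$ of $W_4$. It recovers them using $F_2,F_7$ from $Z_4$ and $F_3,F_1$ from $Z_5$. The scheme achieves rate $3$ with memory $2/7$, compared with $3/7$ in \cite{CLK}.
\end{ex}

\section{Conclusions}
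A pigeonhole argument shows that memory $\frac1K\lceil\frac{K-N+1}{L}\rceil$ suffices for rate $N-1$ whenever $N,L\le K$. This gives a short proof of the theorem of Chen, Liu and Kang, and improves its memory when $N\ge L+2$. The resulting point is optimal for $K-L+1\le N\le K$; we make no optimality claim for smaller $N$.

\end{document}
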